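# Optimal Monte Carlo integration of Hölder functions over $\mathbb R^d$ for every isotropic weight, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimal worst case error of randomized algorithms for weighted integration over $\mathbb R^d$, $d\ge2$. The integrands are Hölder continuous with exponent $0<\beta\le1$ in the Euclidean norm, and the weight is any isotropic probability density with a finite moment of order $\beta$. The upper and lower bounds agree up to absolute constant factors in the error and in the number of function values. The upper bound is attained by an unbiased linear algorithm based on rings. The lower bound covers adaptive and nonlinear algorithms. For log-concave isotropic weights the order of the error is given in closed form.

## 1. Introduction

We study randomized approximation of the integrals

$$I(f)=\int_{\mathbb R^d}f(x)\rho(x)\,dx,\qquad \rho(x)=\omega(\|x\|),\tag{1}$$

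where $d\ge2$, the norm is Euclidean, and $\rho$ is a probability density. Throughout, *isotropic* means rotation invariant. For a given $0<\beta\le1$, the only assumption on the weight is

$$M:=\int_{\mathbb R^d}\|x\|^\beta\rho(x)\,dx<\infty.\tag{2}$$

Gajda, Li, Plaskota and Wasilkowski [8], continuing [15], proposed stratified sampling on concentric rings for this problem. They took $f$ to be an isotropic fractional Wiener process with parameter $\beta\le1/2$. Under (2) and mild regularity of $\omega$, they proved that the average error with $n$ points is asymptotically at most $Mn^{-1/2}$. They regarded the stochastic model as a guide, and expected the algorithm to be useful whenever the integrand is Hölder continuous.

This raises the question of what can be achieved from Hölder continuity alone, that is, in the worst case over

$$F=\{f:\mathbb R^d\to\mathbb R:\ |f(x)-f(y)|\le\|x-y\|^\beta\ \text{ for all }x,y\}.$$

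Condition (2) is necessary and sufficient for all $f\in F$ to be integrable. Let $e_n$ be the minimal worst case root mean square error of randomized algorithms that use $n$ function values. The known theory does not determine $e_n$, for three reasons.

1. The order $n^{-1/2-\beta/d}$ on a cube is classical [1, 14], and there are related results for weighted spheres [11] and for deterministic algorithms on $\mathbb R^d$ [12]. Their constants depend on the dimension and the weight. They say little for $n\le e^d$, where $n^{-\beta/d}$ is of order one.

2. Under (2) the integrands may have infinite variance, and arbitrarily many scales of $\|x\|$ may contribute to the error.

3. For $\beta=1$, Creutzig, Dereich, Müller-Gronbach and Ritter [6] bounded $e_n$ for general measures in terms of quantization numbers. For the standard Gaussian weight and $n\le e^d$ their upper bound is of order $\sqrt{d/n}$. Their lower bound rests on bump functions with disjoint supports, which for this weight cannot give more than order $(n\ln n)^{-1/2}$; see Section 4.

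The aim of this paper is to determine $e_n$ for all isotropic weights satisfying (2) and all $d\ge2$ and $n$ at once. We define numbers $a_n$ by an explicit quantization problem on the half-line and prove that

$$e_{38n}\le\frac{4a_n}{\sqrt n}\qquad\text{and}\qquad e_n\ge\frac{c\,a_{640n}}{\sqrt n}$$

with an absolute constant $c>0$. For the standard Gaussian weight this gives

$$e_n\asymp\begin{cases}n^{-1/2}\Big(1+\dfrac{\ln n}{\ln(ed/\ln n)}\Big)^{-\beta/2},&2\le n\le e^d,\\[2mm] d^{-\beta/2}\,n^{-1/2-\beta/d},&n>e^d.\end{cases}$$

Here and below, $\asymp$ and $\lesssim$ hide absolute constants. Up to scaling, the same formula holds for every log-concave isotropic weight. For arbitrary weights satisfying (2), a simple ring algorithm in the spirit of [8] is optimal for $n\le d^\gamma$, up to factors depending only on $\gamma$.

The upper bound combines the rings of [8] with spherical harmonics as control variates. These are fitted by the iterated Monte Carlo method of [18, 10].

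The main difficulty is the lower bound in high dimension. We use a Gaussian quadratic form in the tensor powers of $x$. Its Lipschitz constant is controlled by cutting it off where its gradient is large. This does not help the algorithm, because there is a nonnegative perturbation that changes neither the values nor the gradients at the nodes. Squared kernels were used for lower bounds in Hilbert spaces by Vybíral [17] and by Hinrichs, Krieg, Novak and Vybíral [9]. The argument is also related to lower bounds for trace estimation, such as [19]. The cutoff is what carries these ideas over to the Hölder class.

## 2. The algorithm

Write $d\mu=\rho\,dx$, and let $m$ be the distribution of $\|x\|$ under $\mu$. In Sections 2 and 3, $\mu$ may be any rotation invariant probability measure with a finite moment of order $\beta$ and no atom at the origin.

A deterministic algorithm chooses each node as a measurable function of the values already seen, and returns a measurable function of all the values. In a randomized algorithm $\mathcal A$ these maps also depend, jointly measurably, on a random element. We put

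$$\operatorname{error}(\mathcal A)=\sup_{f\in F}\big(\mathbb E\,(I(f)-\mathcal A(f))^2\big)^{1/2}.$$

Then $e_n$ is the infimum of these errors over all algorithms that use at most $n$ values.

Let $S$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $\sigma$. We use standard facts about spherical harmonics; see [7]. The harmonics of degree $j$ form an eigenspace of the negative spherical Laplacian, with eigenvalue

$$\lambda_j=j(j+d-2).$$

Its dimension $D_j$ is nondecreasing in $j$. For $\ell\ge1$, let $V_\ell$ be the span of the harmonics of degree less than $\ell$. Its dimension is

$$N_\ell=\binom{d+\ell-2}{d-1}+\binom{d+\ell-3}{d-1}.$$

The usual bounds for binomial coefficients give

$$\big(\sqrt{\lambda_\ell}/d\big)^{d-1}\le N_\ell\le\big(11(1+\ell/d)\big)^{d-1}.\tag{3}$$

The reproducing kernel $K_\ell$ of $V_\ell\subset L_2(\sigma)$ satisfies $K_\ell(\theta,\theta)=N_\ell$ and $\int K_\ell(\theta,\cdot)\,d\sigma=1$.

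For a function $v$ on $S$ we define random approximations $U_\ell v\in V_\ell$. Let $U_1v$ be the constant equal to the value of $v$ at one uniform point. For $\ell\ge2$, put $\ell'=\lfloor\ell/2\rfloor$, draw new independent uniform points $\theta_s$, and let

$$U_\ell v=U_{\ell'}v+\frac1{18N_\ell}\sum_{s=1}^{18N_\ell}(v-U_{\ell'}v)(\theta_s)\,K_\ell(\theta_s,\cdot).\tag{4}$$

Since $N_\ell\ge2N_{\ell'}$, this uses at most $36N_\ell$ values of $v$ altogether.

A *design* $\mathcal D$ is a finite nonempty list of pairs $(u_i,\ell_i)$, with radii $u_i\ge0$ and integers $\ell_i\ge1$. Its *size* is $\sum_iN_{\ell_i}$, and its *resolution* at radius $r$ is

$$h_{\mathcal D}(r)=\min_i\Big(|r-u_i|+\frac{u_i}{\sqrt{\lambda_{\ell_i}}}\Big).\tag{5}$$

The quantity that governs the problem is

$$a_n=\inf\Big\{\int_0^\infty h_{\mathcal D}(r)^\beta\,dm(r):\ \mathcal D\text{ has size at most }n\Big\}.\tag{6}$$

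Fix a design of size at most $n$ and write $h=h_{\mathcal D}$. Let $P_i$ consist of those $x\ne0$ for which $i$ is the first minimizer in (5) at $r=\|x\|$. The difference of any two of the functions in (5) is monotone, so each $P_i$ is a ring. Rings of measure zero are discarded. Set

$$H_i=\int_{P_i}h(\|x\|)^\beta\,d\mu(x),\qquad H=\sum_iH_i,\qquad n_i=\lceil nH_i/H\rceil.$$

The algorithm first computes $v_i=U_{\ell_i}\big(f(u_i\,\cdot)\big)$. It then draws independent points $x_{i,s}\in P_i$, $1\le s\le n_i$, from the distribution $H_i^{-1}h(\|x\|)^\beta d\mu(x)$, and returns

$$\mathcal Q_n(f)=\sum_i\left[\mu(P_i)\int_Sv_i\,d\sigma+\frac{H_i}{n_i}\sum_{s=1}^{n_i}\frac{f(x_{i,s})-v_i(x_{i,s}/\|x_{i,s}\|)}{h(\|x_{i,s}\|)^\beta}\right].$$

This algorithm is linear, nonadaptive and unbiased. It uses at most $36n+2n=38n$ values of $f$.

All directions are uniform, so the weight enters only through one dimensional computations. Suppose that the design, the numbers $\mu(P_i)$ and $H_i$, and the random points are given. The kernel $K_\ell$ is a polynomial in the inner product and can be evaluated by a three-term recurrence. Hence $O(n^2(d+n))$ arithmetic operations suffice. If all $\ell_i=1$, we speak of the *plain ring algorithm*. It needs at most $3n$ values and $O(dn)$ operations.

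**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $0<\beta\le1$, $n\ge1$, and let the isotropic weight satisfy (2). Then*

$$e_{38n}\le\inf_{\mathcal D}\operatorname{error}(\mathcal Q_n)\le\frac{4a_n}{\sqrt n}\qquad\text{and}\qquad e_n\ge\frac{c\,a_{640n}}{\sqrt n},$$

*where the infimum is over designs of size at most $n$.*

We have not tried to optimize the constants.

## 3. Proof

### 3.1. The upper bound

Let $f\in F$, $u\ge0$ and $v(\theta)=f(u\theta)$. Put $\varepsilon_\ell=\lambda_\ell^{-1/2}$ and

$$\tilde v(\theta)=\inf_{\theta'\in S}\big(v(\theta')+u^\beta\varepsilon_\ell^{\beta-1}\|\theta-\theta'\|\big).$$

Since $t^\beta\le\varepsilon_\ell^\beta+\varepsilon_\ell^{\beta-1}t$, we have $|v-\tilde v|\le(u\varepsilon_\ell)^\beta$. Moreover $\|\nabla\tilde v\|\le u^\beta\varepsilon_\ell^{\beta-1}$ almost everywhere. By the eigenfunction expansion, the distance from $\tilde v$ to $V_\ell$ in $L_2(\sigma)$ is at most $(u\varepsilon_\ell)^\beta$. Thus

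$$\operatorname{dist}(v,V_\ell)^2\le4(u\varepsilon_\ell)^{2\beta}.$$

We claim that

$$\mathbb E\,\|v-U_\ell v\|_{L_2(\sigma)}^2\le8(u\varepsilon_\ell)^{2\beta}.\tag{7}$$

For $\ell=1$ the left side equals $2\operatorname{dist}(v,V_1)^2$. For $\ell\ge2$, condition on $U_{\ell'}v$. The last term of (4) is an unbiased estimate of the projection of $v-U_{\ell'}v$ onto $V_\ell$. Since $K_\ell(\theta,\theta)=N_\ell$, its mean square error in $L_2(\sigma)$ is at most $\|v-U_{\ell'}v\|^2/18$. Therefore

$$\mathbb E\,\|v-U_\ell v\|^2\le\operatorname{dist}(v,V_\ell)^2+\tfrac1{18}\,\mathbb E\,\|v-U_{\ell'}v\|^2.$$

As $\lambda_\ell\le9\lambda_{\ell'}$, (7) follows by induction.

For a radius $r$ belonging to the ring $P_i$, (7) and the Hölder condition give

$$\Big(\mathbb E\int_S(f(r\theta)-v_i(\theta))^2\,d\sigma(\theta)\Big)^{1/2}\le|r-u_i|^\beta+\sqrt8\,(u_i\varepsilon_{\ell_i})^\beta\le4h(r)^\beta.$$

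Given the functions $v_i$, the estimate $\mathcal Q_n(f)$ is unbiased. Using $H_i/n_i\le H/n$, we get

$$\mathbb E\,(I(f)-\mathcal Q_n(f))^2\le\sum_i\frac{H_i}{n_i}\,\mathbb E\int_{P_i}\frac{(f(x)-v_i(x/\|x\|))^2}{h(\|x\|)^\beta}\,d\mu(x)\le\frac{16H^2}{n}.$$

Since $H=\int h^\beta\,dm$, the upper bound is proved.

### 3.2. Difficult integrands on a sphere

The lower bound is assembled from the following statement. Lipschitz constants on $S$ refer to the geodesic distance.

**Proposition 2.** *There is an absolute constant $C_1$ such that the following holds, with $c_1=1/560$. For all $d\ge2$, $\ell\ge1$ and integers $1\le N\le N_\ell$, there is a random function $g:S\to[-1,1]$ with Lipschitz constant at most $C_1\sqrt{\lambda_\ell}$ such that*

$$\mathbb P\Big(\Big|\int_Sg\,d\sigma-\mathcal A(g)\Big|>\frac{c_1}{\sqrt N}\Big)\ge\frac34\tag{8}$$

*for every deterministic adaptive algorithm $\mathcal A$ that uses fewer than $N$ values of $g$.*

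*Proof for $\ell\le d/100$.* In this case $d\ge100$. Put $k=2\ell$ and $p=2k$. For $x\in S$ let $\varphi(x)=x^{\otimes k}$, a unit vector in $E=(\mathbb R^d)^{\otimes k}$.

Let $W_0$ be a standard Gaussian element of the space of symmetric operators on $E$, with the Hilbert–Schmidt inner product. Let $\xi$ be an independent standard normal variable. Define

$$W=\xi\,\mathrm{Id}+W_0,\qquad G(x)=\langle W\varphi(x),\varphi(x)\rangle=\xi+G_0(x).$$

The field $G_0$ is a homogeneous polynomial of degree $p$ with covariance $\langle x,y\rangle^p$. Along a great circle this covariance is $\cos^pt$, so the first and second derivatives have variances $p$ and $3p^2-2p$. Thus, for fixed $x$, the value $G(x)$ has variance $2$. Also $\|\nabla G(x)\|^2/p$ has the $\chi^2_{d-1}$ distribution, where $\nabla$ is the spherical gradient.

*Step 1: the cutoff.* Write $G_0(x)=B[x,\dots,x]$ with a symmetric $p$-linear form $B$, and let $A=\max_S|G_0|$. By Banach's theorem [2], $|B[x_1,\dots,x_p]|\le A$ for all unit vectors $x_i$. For an orthonormal pair $(x,v)$, the second derivative of $G(x\cos t+v\sin t)$ at $t=0$ is

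$$G''(x,v)=p(p-1)B[x,\dots,x,v,v]-pB[x,\dots,x].$$

If $x$ and $v$ each move by at most $p^{-2}$, then $G_0$ changes by at most $A/p$, and $G''$ changes by at most $pA$. The set of orthonormal pairs has a net of this mesh with at most $(3p^2)^{2d}$ points. Except with probability

$$4(3p^2)^{2d}e^{-d^2/2}\le e^{-d},$$

we have $|G_0|\le d$ and $|G''|\le2pd$ on the net. Then $A\le d+A/p$, so $A\le2d$ and $|G''|\le4pd$ everywhere. Let $\Omega_0$ be the event that $|G''|\le4pd$ everywhere. On $\Omega_0$ the spherical Hessian of $G$ has operator norm at most $4pd$. Hence $\|\nabla G\|$ is Lipschitz with this constant.

Put $\psi(t)=\max(-1,\min(1,t/7))$ and $\chi(t)=\min(1,(4-t)_+)$. Define

$$\tilde g=\psi(G)\,\chi\Big(\frac{\|\nabla G\|}{\sqrt{pd}}\Big),\qquad g=1_{\Omega_0}\,\tilde g.$$

Then $|g|\le1$, and almost everywhere on $S$

$$\|\nabla g\|\le\tfrac47\sqrt{pd}+4\sqrt{pd}\le11\sqrt{\lambda_\ell}.$$

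The cutoff has little effect on the integral. Let $Y=\int\psi(G)\,d\sigma$. Then

$$\mathbb E\Big|\int\tilde g\,d\sigma-Y\Big|\le\mathbb P(\chi^2_{d-1}>9d)\le2^{d/2}e^{-9d/4}\le e^{-d}.$$

Since $N\le N_\ell\le2^{d+\ell}\le e^d$, Markov's inequality yields

$$\mathbb P\Big(\Big|\int\tilde g\,d\sigma-Y\Big|>\frac{c_1}{\sqrt N}\Big)\le560\,e^{-d/2}.\tag{9}$$

*Step 2: a trace bound.* We show that every orthogonal projection $\Pi$ in $E$ of rank at most $N_\ell$ satisfies

$$\int_S\|\Pi\varphi(x)\|^2\,d\sigma(x)\le\tfrac14.\tag{10}$$

The left side is at most the sum of the $N_\ell$ largest eigenvalues of $\int\varphi\otimes\varphi\,d\sigma$. This operator has the same nonzero eigenvalues as the integral operator on $L_2(\sigma)$ with kernel $\langle x,y\rangle^k$.

Let $Z_j$ be the Gegenbauer polynomials of $S$, normalized by $Z_j(1)=1$, and write $t^k=\sum_jb_jZ_j(t)$. By the addition theorem, the eigenvalues are $b_j/D_j$ with multiplicities $D_j$. The recurrence

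$$tZ_j=\frac{j+d-2}{2j+d-2}\,Z_{j+1}+\frac{j}{2j+d-2}\,Z_{j-1}$$

shows that $(b_j)$ is the distribution after $k$ steps of a nearest neighbor walk started at $0$. From $j$, the walk steps down with probability at most $j/d$.

The expected number of down steps is therefore at most $k^2/(2d)=2\ell^2/d$. Ending below $\ell$ requires more than $\ell/2$ of them. Hence $\sum_{j<\ell}b_j\le4\ell/d\le0.04$.

For $j<\ell$ we have

$$\frac{D_{j+1}}{D_j}=\frac{2j+d}{2j+d-2}\cdot\frac{j+d-2}{j+1}\ge98,$$

so $N_\ell\le D_\ell/97$. Each eigenvalue with $j\ge\ell$ is at most $1/D_\ell$. Any $N_\ell$ eigenvalues thus sum to at most $0.04+1/97$, which proves (10).

*Step 3: an invisible perturbation.* Run $\mathcal A$ on $\tilde g$, and at each node $x_i$ reveal the whole vector $W\varphi(x_i)$. Since $W$ is symmetric, the derivative of $G$ in a tangent direction $v$ is

$$\partial_vG(x_i)=2\langle W\varphi(x_i),\partial_v\varphi(x_i)\rangle.$$

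The revealed vector therefore determines $G(x_i)$ and $\nabla G(x_i)$, and hence $\tilde g(x_i)$.

The revealed vectors are adaptively chosen linear observations of the standard Gaussian vector $X=(\xi,W_0)$. Conditionally on them, the component of $X$ in their common kernel is standard Gaussian on that kernel. This follows by conditioning on one observation at a time; compare [16, Chapter 6].

Let $\Pi$ be the orthogonal projection onto the span of the vectors $\varphi(x_i)$. The direction $z=(1,-\Pi)$ changes $W$ by $\mathrm{Id}-\Pi$, so it lies in the common kernel. Its norm satisfies

$$1\le\|z\|^2=1+\operatorname{rank}\Pi\le N.$$

Consequently $X=X'+\zeta z/\|z\|$, where $\zeta$ is standard normal and independent of the observations and $X'$.

Condition on the observations and $X'$. The output $y=\mathcal A(\tilde g)$ is now fixed, and $G=G^{(\zeta)}$, where

$$G^{(t)}=G^{(0)}+\frac{t}{\|z\|}\,w,\qquad w(x)=1-\|\Pi\varphi(x)\|^2.$$

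We have $0\le w\le1$, and $\int w\,d\sigma\ge3/4$ by (10). The function $Y(t)=\int\psi(G^{(t)})\,d\sigma$ is nondecreasing. Call $t$ *successful* if

$$\sigma(|G^{(t)}|>6)\le\tfrac14\qquad\text{and}\qquad|Y(t)-y|\le\frac{2c_1}{\sqrt N}.$$

Let $t<t'$ both be successful. On the set $\{|G^{(t)}|\le6\}$, the function $G^{(s)}$ stays in $[-7,7]$ for $t\le s\le t+1$. The integral of $w$ over this set is at least $1/2$. Hence

$$\frac{\min(1,t'-t)}{14\sqrt N}\le Y(t')-Y(t)\le\frac{4c_1}{\sqrt N},$$

and so $t'-t\le1/10$. It follows that $\zeta$ is successful with probability at most $0.04$.

Finally, $G(x)$ has variance $2$, so Markov's inequality gives

$$\mathbb P\big(\sigma(|G|>6)>\tfrac14\big)\le8e^{-9}.$$

Together with (9) and Step 1, this bounds the probability of the complement of the event in (8) by

$$e^{-d}+560e^{-d/2}+8e^{-9}+0.04<\tfrac14.$$

*Proof for $\ell>d/100$.* Here bump functions suffice. We obtain them by random ball carving, as in [4].

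Let $\kappa(\alpha)$ be the measure of a cap of geodesic radius $\alpha$. It is proportional to $\int_0^\alpha\sin^{d-2}t\,dt$. For $\alpha\le\pi/2$ and $0\le q\le1$,

$$\kappa(\alpha)\le\alpha^{d-1},\qquad\kappa(q\alpha)\ge q^{d-1}\kappa(\alpha).$$

The first inequality follows from the substitution $\sin t=\sin\alpha\sin s$, and the second from concavity of the sine. Take

$$\alpha=\frac1{2860(1+\ell/d)},\qquad\varepsilon=\frac{\alpha}{4d}.$$

Then $\kappa(\alpha)\le1/(260N)$ by (3), and $1/\varepsilon\lesssim d+\ell\lesssim\sqrt{\lambda_\ell}$.

Draw independent uniform points $y_1,y_2,\dots$ on $S$. Let $B_i$ consist of the points within distance $\alpha-\varepsilon$ of $y_i$ and farther than $\alpha+\varepsilon$ from every $y_j$ with $j<i$. These sets are $2\varepsilon$-separated. A fixed point belongs to their union with probability

$$\frac{\kappa(\alpha-\varepsilon)}{\kappa(\alpha+\varepsilon)}\ge\Big(1-\frac1{2d}\Big)^{d-1}\ge\frac12.$$

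Fix a realization whose union has measure at least $1/2$. The functions $(1-\operatorname{dist}(\cdot,B_i)/\varepsilon)_+$ are nonzero on disjoint sets. Each has integral at most $1/(260N)$, and the integrals sum to at least $1/2$.

Greedily form $65N$ finite groups of these functions, with total integrals in $[1/(260N),\,2/(260N))$. Scale the sum of each group down so that its integral is exactly $1/(260N)$. Let $g$ be the sum of the resulting $65N$ functions with independent random signs. Then $|g|\le1$, and its Lipschitz constant is at most $2/\varepsilon$.

Each value of $g$ reveals at most one sign, so at least $64N$ signs remain independent and uniform. Their sum takes values spaced by $2$, each with probability at most $(64N)^{-1/2}$. It lies in a given interval of length $2\sqrt N$ with probability at most $(\sqrt N+1)/(8\sqrt N)\le1/4$. Thus (8) holds, even with $1/260$ in place of $c_1$. $\square$

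### 3.3. The lower bound

For $u\ge0$ and $\delta>0$, let $\ell(u,\delta)$ be the least $\ell\ge1$ with $u/\sqrt{\lambda_\ell}\le\delta$. Fix $\eta>0$, and call the pair $(u,\delta)$ *heavy* if

$$\delta^\beta\,m([u-\delta,u+\delta])\ge\eta\,N_{\ell(u,\delta)}.$$

The pair $(0,\delta)$ is heavy for large $\delta$, and every heavy pair has $\delta\ge\eta^{1/\beta}$. Define

$$\Delta(r)=\inf\{|r-u|+\delta:\ (u,\delta)\text{ heavy}\},\qquad T=\int\Delta^\beta\,dm.$$

The function $\Delta$ is $1$-Lipschitz and at least $\eta^{1/\beta}$. By (2), $T<\infty$.

We show that a small $T$ yields a good design, while a large $T$ yields a lower bound. The selection in the first lemma follows the greedy method of Mettu and Plaxton [13] for facility location.

**Lemma 3.** *There is a design $\mathcal D$ of size at most $8T/\eta$ with $\int h_{\mathcal D}^\beta\,dm\le8T$.*

*Proof.* Go through the ranges $2^j\le\delta<2^{j+1}$ in increasing order. From each range add a maximal family of heavy pairs $(u_i,\delta_i)$, subject to all selected intervals $[u_i-2\delta_i,u_i+2\delta_i]$ being disjoint. Put

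$$\bar h(r)=\inf_i(|r-u_i|+\delta_i).$$

For every heavy $(u,\delta)$ there is an $i$ with $\delta_i\le2\delta$ and $|u-u_i|\le2\delta+2\delta_i\le6\delta$. Therefore $\bar h\le8\Delta$. By disjointness, $\bar h\ge\delta_i$ on $[u_i-\delta_i,u_i+\delta_i]$. With $\ell_i=\ell(u_i,\delta_i)$ we obtain

$$\eta\sum_iN_{\ell_i}\le\sum_i\delta_i^\beta\,m([u_i-\delta_i,u_i+\delta_i])\le\int\bar h^\beta\,dm\le8T.$$

In particular the family is finite. The design $(u_i,\ell_i)$ has resolution at most $\bar h$. $\square$

**Lemma 4.** *There is an absolute constant $c_0>0$ such that $T\ge80n\eta$ implies $e_n\ge c_0\sqrt n\,\eta$.*

*Proof.* Define $t_0=0$, $\delta_j=\Delta(t_j)/4$ and $t_{j+1}=t_j+\delta_j$. The intervals $J_j=[t_j,t_{j+1})$ partition $[0,\infty)$. Since $\Delta$ is $1$-Lipschitz, we have $3/4\le\delta_{j+1}/\delta_j\le5/4$, and $\Delta\le5\delta_j$ on $J_j$.

The pair $(t_j,\delta_j)$ is not heavy, because $\delta_j<\Delta(t_j)$. With $\ell_j=\ell(t_j,\delta_j)$, it follows that

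$$w_j:=\frac{\delta_j^\beta\,m(J_j)}{\eta}<N_{\ell_j},\qquad\sum_jw_j\ge\frac{T}{5\eta}\ge16n.$$

Keep only the even indices or only the odd ones, so that the remaining $w_j$ sum to at least $8n$. For these indices the functions

$$\tau_j(r)=\big(1-4\operatorname{dist}(r,J_j)/\delta_j\big)_+$$

are nonzero on disjoint sets.

We now form independent random *blocks*. Each block $b$ has an integer $N(b)\ge1$, a random function $g_b$ on $S$ satisfying (8) with $N=N(b)$, and a function $f_b$ on $\mathbb R^d$.

* An index with $w_j\ge1$ forms a block by itself. Let $N(b)=\lfloor w_j\rfloor$, take $g_b$ from Proposition 2 with $\ell=\ell_j$, and put $f_b(r\theta)=\delta_j^\beta\tau_j(r)g_b(\theta)$.
* The indices with $w_j<1$ are collected greedily into finite groups whose $w_j$ sum to a number in $[1,2)$. The indices left over have total weight at most $1$. Each group is a block with $N(b)=1$. Let $g_b$ be a constant, uniform on $[-1,1]$, and put $f_b(x)=g_b\sum_{j\in b}\delta_j^\beta\tau_j(\|x\|)$.

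In both cases $N(b)$ is at least half the total weight of the block, so $\sum_bN(b)\ge(8n-1)/2>3n$. Retain finitely many blocks with $\sum_bN(b)\ge3n$. By isotropy,

$$I(f_b)=z_bY_b,\qquad Y_b=\int_Sg_b\,d\sigma,\qquad z_b\ge\eta N(b),\tag{11}$$

where the $z_b$ are deterministic.

We check the Hölder condition. In a block of the first kind $N_{\ell_j}>1$, so $\ell_j\ge2$. By minimality of $\ell_j$,

$$t_j/\delta_j>\sqrt{\lambda_{\ell_j-1}}\ge\max\big(1,\tfrac12\sqrt{\lambda_{\ell_j}}\big).$$

In particular $\tau_j$ vanishes for $r\le3t_j/4$.

It follows that, in blocks of either kind, each term $\delta_j^\beta\tau_jg_b$ has Lipschitz constant at most $C_2\delta_j^{\beta-1}$ on $\mathbb R^d$, where $C_2=4+3C_1$. The term is also bounded by $\delta_j^\beta$, so its Hölder constant is at most $C_2$. A sum of such terms that are nonzero on disjoint sets has Hölder constant at most $2C_2$. Hence

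$$f=\frac1{2C_2}\sum_bf_b\in F.$$

By Fubini's theorem, as in [1], it suffices to bound from below the mean square error of a deterministic algorithm on this random $f$. Each value of $f$ is determined by one value of at most one $g_b$. Reveal these values, and let $\mathcal T$ be the resulting record.

At each step the block and the node depend only on earlier answers, and the answer depends only on that block. By induction, the $g_b$ are conditionally independent given $\mathcal T$. The mean square error is thus at least

$$\mathbb E\operatorname{Var}(I(f)\mid\mathcal T)=\frac1{4C_2^2}\sum_bz_b^2\,\mathbb E\big(Y_b-\mathbb E(Y_b\mid\mathcal T)\big)^2.\tag{12}$$

Let $n_b$ be the number of revealed values of $g_b$. Call $b$ *undersampled* if $\mathbb En_b\le N(b)/2$. Since $\sum_bn_b\le n$, the numbers $N(b)$ of the other blocks sum to at most $2n$. Those of the undersampled blocks therefore sum to at least $n$.

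Fix an undersampled block $b$. When all other blocks are frozen, $g_b\mapsto\mathbb E(Y_b\mid\mathcal T)$ is a deterministic adaptive algorithm. Stop it, with output $0$, if it is about to request its $N(b)$th value. This changes the output with probability at most $\mathbb P(n_b\ge N(b))\le1/2$. By (8),

$$\mathbb P\Big(|Y_b-\mathbb E(Y_b\mid\mathcal T)|>\frac{c_1}{\sqrt{N(b)}}\Big)\ge\frac14.$$

By (11), this block contributes at least $c_1^2\eta^2N(b)/4$ to the sum in (12). Summing over the undersampled blocks proves the lemma with $c_0=c_1/(4C_2)$. $\square$

To finish the proof of Theorem 1, note that $e_n\le M<\infty$, as the algorithm $f(0)$ shows. Take any $\eta>e_n/(c_0\sqrt n)$. Lemma 4 gives $T<80n\eta$, and Lemma 3 then gives $a_{640n}\le640n\eta$. Letting $\eta$ decrease to $e_n/(c_0\sqrt n)$, we obtain the lower bound with $c=c_0/640$. $\square$

## 4. Explicit results

Let $\ell(n)$ be the largest $\ell$ with $N_\ell\le n$, and let

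$$q_n=\inf_{u_1,\dots,u_n\ge0}\int\min_i|r-u_i|^\beta\,dm(r)$$

be the quantization error of the radius. For $\lambda\ge1$,

$$\max\Big(|r-u|,\frac r{\sqrt\lambda}\Big)\le|r-u|+\frac u{\sqrt\lambda}\le2|r-u|+\frac r{\sqrt\lambda}.$$

Consequently, for all positive integers $n$, $s$ and $\ell$,

$$a_n\ge\max\big(q_n,\ M\lambda_{\ell(n)}^{-\beta/2}\big),\qquad a_{sN_\ell}\le2q_s+M\lambda_\ell^{-\beta/2}.\tag{13}$$

We first show that rings alone suffice for sample sizes polynomial in $d$.

**Corollary 5.** *Under the assumptions of Theorem 1, there is a plain ring algorithm with at most $3n$ values and error at most*

$$9\,n^{-1/2}\big(q_n+Md^{-\beta/2}\big).$$

*For every $\gamma>0$ there is $c_\gamma>0$, depending only on $\gamma$, such that*

$$e_n\ge c_\gamma\,n^{-1/2}\big(q_{640n}+Md^{-\beta/2}\big)\qquad\text{for }n\le d^\gamma.$$

*Proof.* Take $n$ almost optimal radii and all $\ell_i=1$. The first claim follows from Section 3.1, the inequality preceding (13), and $\lambda_1=d-1\ge d/2$.

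For $\ell=\lfloor\gamma\rfloor+2$ we have $N_\ell>640d^\gamma$ once $d$ is large in terms of $\gamma$. For the remaining $d$ we use $\ell(640n)\le640d^\gamma$. Thus $\ell(640n)$ is bounded in terms of $\gamma$, and so is $\lambda_{\ell(640n)}/d$. Apply (13) and Theorem 1. $\square$

We next treat log-concave weights, which include the Gaussian weight and the uniform distribution on a ball. Put $L(1,d)=d$ and

$$L(n,d)=\begin{cases}d\Big(1+\dfrac{\ln n}{\ln(ed/\ln n)}\Big),&2\le n\le e^d,\\[2mm] d^2n^{2/d},&n>e^d.\end{cases}$$

**Corollary 6.** *Let $\rho$ be a log-concave isotropic probability density on $\mathbb R^d$, $d\ge2$, and let $R=\int\|x\|\rho(x)\,dx$. For all $0<\beta\le1$ and $n\ge2$,*

$$e_n\asymp n^{-1/2}\,R^\beta\,L(n,d)^{-\beta/2}.$$

*Proof.* We use two known facts. First, for such weights the variance of $m$ is at most $R^2/d$; see [3]. Second, a real random variable with standard deviation $\varsigma$ can be quantized by $s$ points with mean absolute error $\lesssim\varsigma/s$. This is Pierce's lemma; see [5, Theorem 1.2].

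With Chebyshev's and Jensen's inequalities, these facts give

$$m([R/5,\infty))\ge\tfrac15,\qquad M\asymp R^\beta,\qquad q_s\lesssim\Big(\frac R{s\sqrt d}\Big)^\beta.\tag{14}$$

We claim that $a_n\asymp R^\beta L(n,d)^{-\beta/2}$ for all $n\ge1$.

Suppose first that $n\le e^d$. The bounds $\binom{d-1+j}j\le N_{j+1}\le\binom{d+j}j$ give $\ell(n)\le8d$ and

$$\ln N_{j+1}\asymp j\ln(1+d/j)\qquad\text{for }1\le j\le8d.$$

Inverting this relation, we find $\lambda_{\ell(n)}\asymp d\,\ell(n)\asymp L(n,d)$. The lower bound now follows from (13) and (14). For the upper bound take $s=\lfloor\sqrt n\rfloor$ and $\ell=\ell(s)$ in (13), and use $L(s,d)\asymp L(n,d)\lesssim ds^2$.

Now let $n>e^d$. If $n<44^d$, then $L(n,d)\asymp d^2$, and the upper bound follows by monotonicity from the case $\lfloor e^d\rfloor$. Otherwise take $\ell=\lfloor dn^{1/d}/44\rfloor\ge d$ and $s=\lceil\ell/\sqrt d\rceil$. By (3), $sN_\ell\le(44\ell/d)^d\le n$. Then (13) and (14) give $a_n\lesssim(R/\ell)^\beta$, as required.

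For the lower bound, observe that $\omega$ is nonincreasing, so the density of $m$ at $r$ is at most $d/r$. Let $\varepsilon=(20dn^{1/d})^{-1}$, and let $\mathcal D$ be a design of size at most $n$. For a pair $(u,\ell)$ of $\mathcal D$, consider the radii $r>0$ with

$$|r-u|+u/\sqrt{\lambda_\ell}\le\varepsilon r.$$

They lie in $[u/(1+\varepsilon),\,u/(1-\varepsilon)]$, which has $m$-measure at most $3d\varepsilon$. If there is any such radius, then $\sqrt{\lambda_\ell}\ge1/(2\varepsilon)$, and so $N_\ell\ge(2d\varepsilon)^{1-d}$ by (3). Therefore

$$m\{r:\ h_{\mathcal D}(r)\le\varepsilon r\}\le n(2d\varepsilon)^{d-1}\cdot3d\varepsilon=\tfrac32\cdot10^{-d}.$$

By (14), $h_{\mathcal D}\ge\varepsilon R/5$ on a set of measure at least $1/6$. Hence $a_n\gtrsim(\varepsilon R)^\beta$, and the claim is proved.

Multiplying $n$ by an absolute constant changes $L(n,d)$ by a bounded factor, so Theorem 1 gives the corollary. For the upper bound with $2\le n<38$, we use the fact that $\mathcal Q_1$ needs only two values. $\square$

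**Remark.** The classical bump function bound cannot replace the first case of Proposition 2. Take the standard Gaussian weight and $\beta=1$. That bound [14, 6] is $e_n\ge\frac14\sqrt n\,\min_iI(f_i)$, for at least $4n$ functions $f_i$ that are nonzero on disjoint sets and whose signed sums belong to $F$.

Each $f_i$ is then $1$-Lipschitz, and one of them is nonzero on a set of measure at most $1/(4n)$. For this function, the coarea formula and the Gaussian isoperimetric inequality give

$$\sqrt{\ln(4n)}\int|f_i|\,d\mu\lesssim\int\|\nabla f_i\|\,d\mu\le\frac1{4n}.$$

The bump function bound is therefore at most of order $(n\ln n)^{-1/2}$. For $n=d$, however, Corollary 6 shows that $e_n\asymp n^{-1/2}$.
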